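\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem*{printed}{Assumption P}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eb}{\epsilon_{bias}}
\newcommand{\ea}{\epsilon_{approx}}
\newcommand{\ed}{\epsilon_{|\tilde D|}}

\title{A Short Proof of Global Convergence for Natural Actor-Critic\\ with a Two-layer Neural Network Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaur, Bedi, Wang and Aggarwal (2023) bound the optimality gap of NAC2L, a natural actor-critic algorithm whose two-layer ReLU critic is trained by convex optimization. They deduce a sample complexity of $\tilde\cO(\epsilon^{-4}(1-\gamma)^{-4})$. We first prove their theorem, exactly as printed, in a few lines: one of its assumptions makes the error floor larger than every possible gap. Because that argument says nothing about learning, we then prove the intended bound, assuming approximation only for the functions that the algorithm encounters. This second theorem holds in expectation, for a version of the algorithm whose corrections we list. It recovers all the original rates, with an explicit factor, independent of $\gamma$, on the critic's approximation error. Its proof consists of three second-moment lemmas and a telescoping sum.
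\end{abstract}

\section{Introduction}

\textbf{Motivation.} A natural actor-critic method alternates between estimating the action values of its policy and taking a natural gradient step \citep{kakade,peters}. For the algorithm NAC2L, Theorem 1 of \citet{gaur23} bounds the distance to the optimal value when the critic is a two-layer ReLU network and the data come from Markov trajectories. We call that paper the \emph{source}. Its proof uses nine lemmas and imports two theorems on learning from Markov chains.

\textbf{Challenges.} The critic must be accurate to order $n^{-1/2}$ after $n$ samples. Uniform convergence gives this rate for the squared loss, which yields only $n^{-1/4}$ for the fitted function. The source passes from one to the other through constants whose dependence on $n$ it does not control. In addition, the actor reuses the critic's samples, so its targets depend on its data. Finally, the usual propagation of Bellman errors costs a factor $1/(1-\gamma)$ that the claimed bound does not contain.

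\textbf{Approach.} Once the random gates of the convex program are fixed, the critic is linear in its weights and the actor's inner loop is linear in its target. This suggests the following question.
\begin{center}
\emph{Do linearity and second moments suffice to prove the NAC2L bound?}
\end{center}

\textbf{Contributions.}
\begin{itemize}
\item Theorem~\ref{thm1} proves the source's theorem as stated, from just one of its assumptions. The proof also shows that the printed statement is vacuous.
\item Theorem~\ref{thm2} replaces that assumption by the transfer error condition on which it was modelled, and proves the same rates. It retains the ReLU critic, the nonstationary Markov samples, their reuse, and the last iterate of stochastic gradient descent (SGD). The factor $\log\log n$ disappears.
\item Corollary~\ref{cor} removes the source's strong convexity requirement when the actor uses the same solver as the critic.
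\end{itemize}

\section{Related Works}

\textbf{Neural Actor-Critic.} Global guarantees with overparametrized networks were given by \citet{wang} and \citet{cayci}. After the source, \citet{gaur24} obtained $\tilde\cO(\epsilon^{-3})$ and \citet{ganesh} obtained $\tilde\cO(\epsilon^{-2})$ with multi-layer critics. These better rates concern other algorithms. We know of no other proof of the NAC2L bound. Table~\ref{tab} compares ours with the original.

\textbf{Degenerate Assumptions.} The closest result to Theorem~\ref{thm1} is due to \citet{naskar}. They show that bounded scores, Fisher non-degeneracy and a transfer error bound, imposed at every parameter, put every policy in the class within the error floor. Theorem~\ref{thm1} concerns a different assumption and needs only the fact that scores have mean zero.

\textbf{Proof Techniques.} As in the source, the outer argument is the regret lemma of \citet{agarwal}, and errors are propagated in the manner of \citet{munos}. Working modulo constants is familiar from average-reward learning \citep{tvr}. The convex program and cone decompositions come from \citet{pilanci} and \citet{mishkin}. Lemma~\ref{mix} is a form of the covariance inequality of \citet{ibragimov}. Lemma~\ref{ls} borrows from kernel ridge regression the idea of preconditioning the covariance error on one side only \citep{cdv,lin}. Lemma~\ref{sgd} compares an iterate with earlier ones, as do \citet{brs} and \citet{srikant}. We prove all three lemmas in full.

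\begin{table}[ht]
\centering\small
\caption{How the two proofs handle each step.}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Step & \citet{gaur23} & Theorem~\ref{thm2}\\ \hline
One critic fit & Four errors, three auxiliary minimizers & One quadratic inequality\\ \hline
Dependent samples & Rademacher bound \citep{bertail} & A variance computation\\ \hline
Convex program to ReLU & Loss identity and parameter continuity & Identity \eqref{relu}\\ \hline
Actor SGD & Theorem of \citet{doan} & One scalar recursion\\ \hline
\end{tabular}
\end{table}

\section{Problem Setup}

Let $(\cS,\cA,P,R,\gamma)$ be a discounted Markov decision process with finite $\cA$ and rewards in $[0,R_{\max}]$. As in the source's proofs, pairs $x=(s,a)$ are encoded in $[0,1]^d$. The value functions $V^\pi$ and $Q^\pi$ lie in $[0,Q_{\max}]$, where $Q_{\max}=R_{\max}/(1-\gamma)$. The advantage is $A^\pi=Q^\pi-V^\pi$.

Let $\nu$ be the initial distribution and $\pi^*$ an optimal policy, with value $V^*$. Put $d^*=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr^{\pi^*}_\nu(x_t\in\cdot)$. The performance difference lemma \citep{kl} states that every policy $\pi$ satisfies
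\begin{equation}\label{pdl}
(1-\gamma)\big(V^*(\nu)-V^\pi(\nu)\big)=\E_{d^*}A^\pi .
\end{equation}

The policies $\pi_\lambda$, $\lambda\in\R^q$, are positive and differentiable in $\lambda$, with scores $\psi_\lambda(s,a)=\nabla_\lambda\log\pi_\lambda(a|s)$. We write $|\cdot|$ for the Euclidean or Frobenius norm.

The subscript $k$ refers to the $k$th iterate $\lambda_k$. Thus $P_k$ is the transition operator of $\pi_k$ on pairs, $\zeta_k$ is its stationary law, and $\|\cdot\|_k$ is the norm of $L^2(\zeta_k)$. The Bellman operator is $\mathcal T_kQ=\bar r+\gamma P_kQ$, where $\bar r$ is the mean reward. We use two orthogonal projections in $L^2(\zeta_k)$. The first, $\Pi_k$, projects onto $\{w\cdot\psi_k:w\in\R^q\}$. The second subtracts the conditional mean given the state:
\[
(\mathsf A_kf)(s,a)=f(s,a)-\textstyle\sum_{a'}\pi_k(a'|s)f(s,a').
\]
It annihilates constants and maps $Q^{\pi_k}$ to $A^{\pi_k}$.

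\section{Proposed Approach}

\subsection{Convex Reformulation of the Critic}

Draw independent gates $g_1,\dots,g_{|\tilde D|}\sim\mathcal N(0,I_d)$, put $p=d|\tilde D|$, and define
\[
\phi_g(x)=\big(\mathbf 1\{x\cdot g_l>0\}\,x\big)_{l\le|\tilde D|}\in[0,1]^p,
\qquad U=\{u\in\R^p:|u|_1\le B\}.
\]
The source's convex program is least squares over the functions $u\cdot\phi_g$, $u\in U$, with $B=Q_{\max}$. We allow any $B>0$. These functions are bounded by $B$.

Let $\sigma(z)=\max(z,0)$ and $t>0$. Checking the sign of $x\cdot g_l$ gives
\begin{equation}\label{relu}
\sigma\big(x\cdot(tg_l+u_l)\big)-\sigma(x\cdot tg_l)=\mathbf 1\{x\cdot g_l>0\}\,x\cdot u_l
\qquad\text{if } t|x\cdot g_l|\ge|x\cdot u_l|.
\end{equation}
On a finite set of inputs independent of $g$, the condition almost surely holds for all large $t$. Then $u_l=(tg_l+u_l)-tg_l$ is a cone decomposition. Summing \eqref{relu} over $l$ gives a ReLU network of width $2|\tilde D|$ that equals $u\cdot\phi_g$ on that set.

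\subsection{The NAC2L Algorithm}\label{alg}

Let $\pi_1$ be uniform and $\eta=1/\sqrt K$. Round $k=1,\dots,K$ has four steps.
\begin{enumerate}
\item \emph{Sampling.} Draw $J$ independent trajectories of lengths $n_{k,1},\dots,n_{k,J}$, with initial states from $\nu$ and actions from $\pi_k$.
\item \emph{Critic.} Put $Q_{k,0}=0$. For $j=1,\dots,J$, draw new gates $g$ and label each transition $(x,r,s')$ of trajectory $j$ by
\[
y=r+\gamma\textstyle\sum_{a'}\pi_k(a'|s')Q_{k,j-1}(s',a').
\]
Starting at $0$, take $T_{k,j}$ projected gradient steps of size $1/(2p)$ on the average of $(u\cdot\phi_g(x)-y)^2$ over $u\in U$. Put $Q_{k,j}=u\cdot\phi_g$.
\item \emph{Actor.} Put $A_k=\mathsf A_kQ_{k,J}$. Concatenate the same trajectories into $x_1,\dots,x_N$. With $f=A_k$ and $w^1=0$, iterate
\begin{equation}\label{actor}
w^{i+1}=w^i-\frac{1}{\mu(i+1)}\big(w^i\cdot\psi_k(x_i)-f(x_i)\big)\psi_k(x_i),\qquad i=1,\dots,N.
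\end{equation}
Let $w_k$ be the projection of $w^{N+1}$ onto the ball $\{|w|\le W\}$.
\item \emph{Update.} Put $\lambda_{k+1}=\lambda_k+\eta w_k$.
\end{enumerate}
Critics are evaluated only at the finitely many pairs whose state was seen in Step 1. Replacing them by the ReLU networks \eqref{relu} therefore changes no iterate, and we may analyze the functions $u\cdot\phi_g$.

This description departs from the source's pseudocode as follows. None of the changes matters for Theorem~\ref{thm1}.
\begin{itemize}
\item The labels average over $\pi_k$, as in the source's stated objective, and the policy step is $\eta w_k$, as in its proof. Its pseudocode has a maximum over actions and an extra factor $1/(1-\gamma)$.
\item The actor's step size is inversely proportional to the strong convexity constant, whereas the printed one is proportional to it. The critic's step size is constant, whereas the printed one involves the unknown minimizer.
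\item Both parts of a cone decomposition may be nonzero, as in \citet{mishkin}. The source asks that one vanish, which is not always possible.
\item The projection in Step 3 enforces the bound $|w_k|\le W$ that the source assumes. The uniform $\pi_1$ justifies its term $\log|\cA|$. We also draw the first action of each trajectory from $\pi_k$.
\end{itemize}

\section{Global Convergence Analysis of NAC2L}

\subsection{Assumptions}

Theorem~\ref{thm1} uses only the fourth of the source's six assumptions, which has the following content.

\begin{printed}
For each $\lambda$ and each $Q:\cS\times\cA\to[0,Q_{\max}]$, some $w$ satisfies $\E_{\nu'}|Q-w\cdot\psi_\lambda|\le\eb$ for all distributions $\nu'$ on $\cS\times\cA$.
\end{printed}

Theorem~\ref{thm2} uses the list below, whose first six items are numbered like their counterparts in the source. Conditions involving $k$ are required only at the iterates of the run. Apart from Assumption~\ref{a4}, which is in expectation, they are to hold almost surely.

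\begin{assump}\label{a1}
For each $x$, the map $\lambda\mapsto\psi_\lambda(x)$ is $\beta$-Lipschitz.
\end{assump}

\begin{assump}\label{a2}
Each member $Q_\theta$ of a fixed class of two-layer ReLU networks satisfies $\E_g\min_{u\in U}\|Q_\theta-u\cdot\phi_g\|_k\le\ed$.
\end{assump}

\begin{assump}\label{a3}
For the same class and each $j$, $\inf_\theta\|Q_\theta-\mathcal T_kQ_{k,j-1}\|_k^2\le\ea$.
\end{assump}

Assumption~\ref{a2} measures the cost of sampling gates in population form, while the source compares two empirical minimizers under every distribution. Assumption~\ref{a3} is the instance of the source's approximation assumption that its proof invokes.

\begin{assump}\label{a4}
For each $k$, $\E\big[\E_{d^*}(A^{\pi_k}-\Pi_kA^{\pi_k})\big]\le\eb$.
\end{assump}

This replaces Assumption P. It is a signed form of the transfer error of \citet{agarwal}; see also \citet{naskar}. It holds with $\eb=0$ whenever the advantage is a linear combination of the scores.

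\begin{assump}\label{a5}
There are $m\ge1$ and $\rho\in(0,1)$ with $d_{TV}(P_k^t(x,\cdot),\zeta_k)\le m\rho^t$ for all $x$ and $t$.
\end{assump}

We put $c_t=\min\{1,m\rho^{t-1}\}$ and $\tau=\sum_{t\ge0}\sqrt{c_t}$.

\begin{assump}\label{a6}
There is a finite $\kappa$ with $d^*\le\kappa\,\zeta_k$ as measures.
\end{assump}

\begin{assump}\label{a7}
There is $\mu>0$ with $\E_{\zeta_k}\psi_k\psi_k^\top\succeq\mu I$.
\end{assump}

The last condition is strong convexity of the actor's loss. The source uses it in its lemma on the actor, although it is not among its numbered assumptions.

\subsection{Main Results}

\begin{thm}[The source's theorem as printed]\label{thm1}
Under Assumption P, every run of NAC2L, with any step sizes, satisfies
\begin{align*}
\min_{k\le K}\big(V^*(\nu)-V^{\pi_k}(\nu)\big)\le{}&
\cO\Big(\frac1{\sqrt K(1-\gamma)}\Big)
+\frac1{K(1-\gamma)}\sum_{k,j}\Big[\cO\Big(\frac{\log\log n_{k,j}}{\sqrt{n_{k,j}}}\Big)+\cO\Big(\frac1{\sqrt{T_{k,j}}}\Big)\Big]\\
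&+\frac{\cO(\gamma^J)}{1-\gamma}+\frac{\eb+\sqrt{\ea}+\ed}{1-\gamma}.
\end{align*}
Indeed, the gap of every policy is at most the last term.
\end{thm}

\begin{proof}
Fix $\lambda$ and a state $s$, and let $\nu'$ be the law of $(s,a)$ with $a\sim\pi_\lambda(\cdot|s)$. Then $\E_{\nu'}\psi_\lambda=\nabla_\lambda\sum_a\pi_\lambda(a|s)=0$. Assumption P with $Q\equiv Q_{\max}$ gives
\[
\eb\ge\E_{\nu'}(Q_{\max}-w\cdot\psi_\lambda)=Q_{\max}\ge V^*(\nu)-V^\pi(\nu)\quad\text{for every }\pi.\qedhere
\]
\end{proof}

The printed theorem thus cannot distinguish the output from the initial policy. The next theorem makes no use of this defect.

\begin{thm}[The intended bound]\label{thm2}
Under Assumptions \ref{a1}--\ref{a7}, the algorithm of Section~\ref{alg} with $W\ge B/\sqrt\mu$ satisfies
\begin{align}
\frac1K\sum_{k=1}^K\E\big[V^*(\nu)-V^{\pi_k}(\nu)\big]\le{}&
\frac{\log|\cA|+\beta W^2/2}{\sqrt K(1-\gamma)}
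+\frac C{K(1-\gamma)}\sum_{k=1}^K\sum_{j=1}^J\Big(\frac1{\sqrt{n_{k,j}}}+\frac1{\sqrt{T_{k,j}}}\Big)\nonumber\\
&+\frac{C(\gamma\sqrt\rho)^J}{1-\gamma}
+\frac{\eb+2\tau\sqrt\kappa\,(\sqrt{\ea}+\ed)}{1-\gamma}.\label{main}
\end{align}
Here $C$ depends only on $R_{\max},B,W,p,|\cA|,\beta,m,\rho,\kappa$ and $\mu$.
\end{thm}

The left side dominates the expected minimum gap. Take $K$, $n_{k,j}$ and $T_{k,j}$ of order $\epsilon^{-2}(1-\gamma)^{-2}$, and $J$ of order $\log\frac1{\epsilon(1-\gamma)}$. The bound is then $\epsilon$ plus its last term, and the number of samples is
\[
\textstyle\sum_{k,j}n_{k,j}=\tilde\cO\big(\epsilon^{-4}(1-\gamma)^{-4}\big).
\]
As in the source, this count treats $B$ and $W$ as constants. If $B=Q_{\max}$, both counts hide further powers of $1/(1-\gamma)$. The factor $2\tau\sqrt\kappa$ corresponds to a discounted sum of concentrability coefficients that appears in the source's proof but is omitted from its statement.

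\begin{cor}\label{cor}
Replace Assumption~\ref{a7} by $|\psi_k|\le G$, and let $W>0$ be arbitrary. In Step 3, draw a new trajectory of length $n=n_{k,J}$. Obtain $w_k$ by $n$ projected gradient steps of size $1/(2G^2)$, starting at $0$, on the average of $(w\cdot\psi_k-A_k)^2$ over $|w|\le W$. In Assumption~\ref{a4}, let $\Pi_k$ be the metric projection onto $\{w\cdot\psi_k:|w|\le W\}$. Then \eqref{main} holds, with $C$ depending on $G$ in place of $\mu$.
\end{cor}

\section{Proof Sketch of Theorem~\ref{thm2}}

The complete proof is in Appendices~\ref{lemmas}--\ref{lemmaproofs}.

\textbf{Separating the Error Components.} The sum $\sum_kw_k\cdot\psi_k$ telescopes against $\log\pi_k$. By \eqref{pdl}, it remains to compare $A^{\pi_k}$ with $w_k\cdot\psi_k$. Their difference splits into the transfer error, a critic error and an actor error.

\textbf{Bounding the Critic Error.} The regularized distance $D$ from a fit to its population counterpart satisfies $D^2\le\cO(1/T+1/n)+3D\xi$, where $\xi$ is the deviation of a single sample mean. This gives the rate $T^{-1/2}+n^{-1/2}$. Errors from earlier fits become nearly constant under mixing, and $\mathsf A_k$ removes constants. They therefore accumulate with the factor $2\tau$ instead of $1/(1-\gamma)$.

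\textbf{Bounding the Actor Error.} The target $A_k$ is a bounded linear combination of $p$ functions that do not depend on the trajectories. Since \eqref{actor} is linear in $f$, it suffices to analyze SGD for a fixed target.

\section{Conclusions}

The printed NAC2L theorem follows from the fact that scores have mean zero. Its rates remain valid under a transfer error assumption, and can be proved using only linearity and second moments.

\textbf{Limitations:} Theorem~\ref{thm2} concerns the corrected algorithm of Section~\ref{alg}, and we do not obtain coefficient one on the critic's approximation error. The constant $C$ can be very large when $\mu$ is small. The sample complexity requires $\mu,\kappa,m,\rho$ to be independent of $K$, which is restrictive when policies become nearly deterministic. Corollary~\ref{cor} removes only the first of these requirements.

\appendix

\section{Supporting Lemmas}\label{lemmas}

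Besides \eqref{pdl}, we quote one standard result \citep[Theorem 3.1]{beck}. For a convex function with $L$-Lipschitz gradient on a compact convex set, $T$ projected gradient steps of size $1/L$ from $u_0$ leave an objective gap of at most $L|u_0-u^*|^2/(2T)$, where $u^*$ is a minimizer.

We also need moments of the score. The function $-\log\pi_\lambda(a|s)$ is nonnegative, and by Assumption~\ref{a1} a gradient step of size $1/\beta$ lowers it by at least $|\psi_\lambda|^2/(2\beta)$. Hence $|\psi_\lambda|^2\le2\beta\log(1/\pi_\lambda)$. Since $t\log^2t\le1$ on $(0,1]$,
\begin{equation}\label{score}
\textstyle\sum_a\pi_\lambda(a|s)\,|\psi_\lambda(s,a)|^4\le4\beta^2|\cA|\qquad\text{for all }s\text{ and }\lambda.
\end{equation}

In the lemmas, the policy is fixed and the subscript $k$ is dropped.

\begin{lemma}[Mixing]\label{mix}
Let $(Z_t)_{t\ge0}$ be a Markov chain with any initial law, kernel $P$ and stationary law $\zeta$, such that $\sup_zd_{TV}(P^t(z,\cdot),\zeta)\le c_t$. For bounded vector-valued $h$, with $\|\cdot\|$ the norm of $L^2(\zeta)$,
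\[
\text{\rm(a)}\ \ \|P^th-\E_\zeta h\|\le2\sqrt{c_t}\,\|h\|,
\qquad
\text{\rm(b)}\ \ \E\Big|\frac1n\sum_{t<n}h(Z_t)-\E_\zeta h\Big|^2\le\frac{4\tau\|h\|^2}n+\frac{16\tau^2\|h\|_\infty^2}{n^2}.
\]
\end{lemma}

By Assumption~\ref{a5}, this applies to the pairs $x_t$ and to the transitions $(x_t,r_t,s_{t+1})$. The exponent $t-1$ in $c_t$ accommodates the latter chain, whose stationary law we also call $\zeta$.

\begin{lemma}[Least squares]\label{ls}
Let $U\subset\R^p$ be compact and convex, with $0\in U$ and $|u|\le B$ on $U$. Fix features $\phi(x)$ with $|\phi|\le G$ and labels $y(x,r,s')$ with $|y|\le Y$. Let $u^\circ\in U$ minimize $\|u\cdot\phi-\E[y|x]\|$. Obtain $\hat u$ by $T$ projected gradient steps of size $1/(2G^2)$, starting at $0$, on the average of $(u\cdot\phi-y)^2$ along a trajectory of length $n$. Then
\[
\E\|(\hat u-u^\circ)\cdot\phi\|\le\frac{GB}{\sqrt T}+16\tau(GB+Y)\sqrt{\frac pn}.
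\]
\end{lemma}

For a target $f$, let $w[f]=w^{N+1}$ be the result of \eqref{actor}, and define $w^\circ[f]$ by $\Pi f=w^\circ[f]\cdot\psi$. Both are linear in $f$. Assumption~\ref{a7} gives $|w^\circ[f]|\le\|f\|/\sqrt\mu$.

\begin{lemma}[SGD with a fixed target]\label{sgd}
Let $f$ be deterministic with $|f|\le1$, and suppose that the trajectory lengths satisfy $\sum_j1/n_j\le1$. Then $\E|w[f]-w^\circ[f]|^2\le CJ/N$, where $C$ depends only on $\beta,|\cA|,m,\rho,\mu$.
\end{lemma}

\section{Proof of Theorem~\ref{thm2}}

\textbf{Separating the Error Components.} Assumption~\ref{a1} gives, at every pair,
\[
\log\pi_{k+1}-\log\pi_k\ge\eta\,w_k\cdot\psi_k-\beta\eta^2W^2/2.
\]
Sum over $k$ and use $\log(\pi_{K+1}/\pi_1)\le\log|\cA|$. With \eqref{pdl} and $\eta=1/\sqrt K$, this yields
\begin{equation}\label{regret}
\frac{1-\gamma}K\sum_k\big(V^*(\nu)-V^{\pi_k}(\nu)\big)\le\frac{\log|\cA|+\beta W^2/2}{\sqrt K}+\frac1K\sum_k err_k,
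\end{equation}
where $err_k=\E_{d^*}(A^{\pi_k}-w_k\cdot\psi_k)$. Add and subtract $\Pi_kA^{\pi_k}$ and $\Pi_kA_k$ inside $err_k$. The map $\Pi_k$ is nonexpansive, and Assumption~\ref{a6} gives $\E_{d^*}f\le\sqrt\kappa\|f\|_k$ for every $f$. By Assumption~\ref{a4},
\begin{equation}\label{split}
\E\,err_k\le\eb+\sqrt\kappa\,\E\|A^{\pi_k}-A_k\|_k+\sqrt\kappa\,\E\|\Pi_kA_k-w_k\cdot\psi_k\|_k.
\end{equation}
We bound the last two terms conditionally on the history before round $k$.

\textbf{Bounding the Critic Error.} Let $e_j=\mathcal T_kQ_{k,j-1}-Q_{k,j}$. Condition on the gates and the first $j-1$ trajectories. The label function for trajectory $j$ is then fixed, with $\E[y|x]=\mathcal T_kQ_{k,j-1}(x)$. Lemma~\ref{ls} applies with $G=\sqrt p$ and $Y=R_{\max}+B$.

The new gates are independent of $Q_{k,j-1}$. By Assumptions~\ref{a2} and~\ref{a3}, the expected distance from $\mathcal T_kQ_{k,j-1}$ to $\{u\cdot\phi_g:u\in U\}$ is therefore at most $\sqrt{\ea}+\ed$. Thus
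\[
\E\|e_j\|_k\le\sqrt{\ea}+\ed+C\big(n_{k,j}^{-1/2}+T_{k,j}^{-1/2}\big).
\]
Since $Q^{\pi_k}=\sum_{t\ge0}(\gamma P_k)^t\bar r$ and $Q_{k,0}=0$, unrolling the definition of $e_j$ gives
\[
Q^{\pi_k}-Q_{k,J}=\sum_{j=1}^J(\gamma P_k)^{J-j}e_j+\sum_{t\ge J}(\gamma P_k)^t\bar r.
\]
Apply $\mathsf A_k$. It is a contraction that annihilates constants, so Lemma~\ref{mix}(a) gives $\|\mathsf A_kP_k^th\|_k\le2\sqrt{c_t}\|h\|_k$. Consequently
\begin{equation}\label{critic}
\E\|A^{\pi_k}-A_k\|_k\le2\tau(\sqrt{\ea}+\ed)+C\sum_j\big(n_{k,j}^{-1/2}+T_{k,j}^{-1/2}\big)+C(\gamma\sqrt\rho)^J.
\end{equation}

\textbf{Bounding the Actor Error.} We claim that
\begin{equation}\label{actorbound}
\E\|\Pi_kA_k-w_k\cdot\psi_k\|_k\le C\sum_jn_{k,j}^{-1/2}.
\end{equation}
By \eqref{score}, it suffices to bound $\E|w_k-w^\circ[A_k]|$. Since $\|A_k\|_k\le B$, we have $|w^\circ[A_k]|\le W$. If $\sum_j1/n_{k,j}>1$, the trivial bound $2W$ proves the claim.

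Otherwise, condition on the gates $g$ of the last fit, and let $f_1,\dots,f_p$ be the coordinates of $\mathsf A_k\phi_g$. These are fixed functions bounded by $1$, and $A_k=\sum_lu_lf_l$ with random coefficients $|u_l|\le B$. Projection onto the ball does not increase the distance to $w^\circ[A_k]$. By linearity and Lemma~\ref{sgd},
\[
\E|w_k-w^\circ[A_k]|\le B\sum_{l=1}^p\E|w[f_l]-w^\circ[f_l]|\le C\sqrt{J/N}.
\]
This proves \eqref{actorbound}, because $N/J\ge\min_jn_{k,j}$. Substituting \eqref{critic} and \eqref{actorbound} into \eqref{split}, and then into \eqref{regret}, proves \eqref{main}. \qed

\medskip
\textbf{Proof of Corollary~\ref{cor}.} Metric projections onto closed convex sets are nonexpansive, so \eqref{regret}--\eqref{critic} are unchanged. Condition on $A_k$ and apply Lemma~\ref{ls} with features $\psi_k$, labels $A_k$, radius $W$, $Y=2B$ and $T=n$. This gives \eqref{actorbound}. Here the feature dimension is $q$, so $C$ also depends on $q$. \qed

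\section{Proofs of the Supporting Lemmas}\label{lemmaproofs}

\subsection{Proof of Lemma~\ref{mix}}

The measure $|P^t(z,\cdot)-\zeta|$ has mass at most $2c_t$ and is dominated by $P^t(z,\cdot)+\zeta$. By Cauchy--Schwarz,
\begin{equation}\label{cs}
|P^th(z)-\E_\zeta h|^2\le2c_t\big(P^t|h|^2(z)+\|h\|^2\big).
\end{equation}
Integration against $\zeta$ proves (a).

For (b), first suppose $\E_\zeta h=0$. The number $a_i=\|h\|^2+c_i\|h\|_\infty^2$ bounds $\E|h(Z_l)|^2$ for every $l\ge i$. By \eqref{cs}, $\E|P^th(Z_i)|^2\le4c_ta_i$. Hence
\[
\E\langle h(Z_i),h(Z_{i+t})\rangle=\E\langle h(Z_i),P^th(Z_i)\rangle\le2\sqrt{c_t}\,a_i.
\]
Summing over pairs and using $\sum_ic_i\le\tau$ gives
\[
\E\Big|\sum_{i<n}h(Z_i)\Big|^2\le4\tau\sum_{i<n}a_i\le4\tau\big(n\|h\|^2+\tau\|h\|_\infty^2\big).
\]
For general $h$, centering does not increase $\|h\|$ and at most doubles $\|h\|_\infty$. \qed

\subsection{Proof of Lemma~\ref{ls}}

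Let $\hat\E$ denote the average along the trajectory. Put $\ell_u=(u\cdot\phi-y)^2$ and $\Delta=\hat u-u^\circ$. Both $\hat\E$ and $\E_\zeta$ act with $\hat u$ held fixed. The quoted gradient descent bound gives $\hat\E(\ell_{\hat u}-\ell_{u^\circ})\le G^2B^2/T$. Since $u^\circ$ minimizes the quadratic $\E_\zeta\ell_u$ over a convex set,
\begin{equation}\label{basic}
\|\Delta\cdot\phi\|^2\le\E_\zeta(\ell_{\hat u}-\ell_{u^\circ})\le G^2B^2/T+(\E_\zeta-\hat\E)(\ell_{\hat u}-\ell_{u^\circ}).
\end{equation}
Define
\[
\Sigma=\E_\zeta\phi\phi^\top,\qquad S=(\Sigma+G^2I/n)^{1/2},\qquad
h=S^{-1}\phi\,(B\phi^\top,\,y)\in\R^{p\times(p+1)}.
\]
The function $h$ does not depend on the sample. Factoring a difference of squares gives
\[
\ell_{\hat u}-\ell_{u^\circ}=(S\Delta)^\top h\,v,
\qquad v=\begin{pmatrix}(\hat u+u^\circ)/B\\-2\end{pmatrix},\qquad |v|\le3.
\]
Put $D=|S\Delta|$ and $\xi=|(\E_\zeta-\hat\E)h|$. Since $D^2=\|\Delta\cdot\phi\|^2+G^2|\Delta|^2/n$, inequality \eqref{basic} yields $D^2\le G^2B^2(1/T+4/n)+3D\xi$. Therefore
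\[
\|\Delta\cdot\phi\|\le D\le GB/\sqrt T+2GB/\sqrt n+3\xi.
\]
Finally, $|S^{-1}\phi|^2\le n$ everywhere, and $\E_\zeta|S^{-1}\phi|^2=\operatorname{tr}(S^{-2}\Sigma)\le p$. Lemma~\ref{mix}(b) gives
\[
\E\xi^2\le(4\tau p+16\tau^2)(GB+Y)^2/n\le20\tau^2(GB+Y)^2p/n.
\]
The lemma follows from $2+3\sqrt{20}\le16$. \qed

\subsection{Proof of Lemma~\ref{sgd}}

Write $w^\circ=w^\circ[f]$ and $b_i=1/(i+1)$. Recursion \eqref{actor} reads $z_{i+1}=z_i-b_iM(x_i)z_i$, where
\[
z_i=\begin{pmatrix}w^i-w^\circ\\1\end{pmatrix},\qquad
M=\frac1\mu\begin{pmatrix}\psi\\0\end{pmatrix}\begin{pmatrix}\psi\\w^\circ\cdot\psi-f\end{pmatrix}^{\!\top}.
\]
The residual $w^\circ\cdot\psi-f$ is orthogonal to the scores. By Assumption~\ref{a7}, the matrix $\bar M=\E_\zeta M$ therefore satisfies $z_i^\top\bar Mz_i\ge|w^i-w^\circ|^2$. By \eqref{score}, $\sum_a\pi(a|s)|M(s,a)|^2\le C$ at every state. In particular, $\E[|M(x_i)|^2\mid x_1,\dots,x_{i-1}]\le C$.

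Put $v_i=\E|w^i-w^\circ|^2$, $\omega_i=1+\max_{l\le i}v_l$, $H_i=z_iz_i^\top$ and $E_i=M(x_i)-\bar M$. Expanding one step gives
\begin{equation}\label{onestep}
v_{i+1}\le(1-2b_i)v_i+2b_i|\E\langle H_i,E_i\rangle|+Cb_i^2\omega_i,
\qquad \E|H_{i+1}-H_i|\le Cb_i\omega_i.
\end{equation}

Let $i_0=i_0(i)$ be the first index of the trajectory containing $i$, and write
\[
H_i=H_{i_0}+\sum_{l=i_0}^{i-1}(H_{l+1}-H_l).
\]
The first term is independent of that trajectory, and the $l$th increment is determined by $x_1,\dots,x_l$. Apply Assumption~\ref{a5} to the bounded function $s\mapsto\sum_a\pi(a|s)M(s,a)$. It gives $|\E E_i|\le C\rho^{i-i_0}$ and $|\E[E_i\mid x_1,\dots,x_l]|\le C\rho^{i-l}$ for $i_0\le l<i$. Since $b_l\le(1+i-l)b_i$,
\[
|\E\langle H_i,E_i\rangle|\le C\omega_i\Big(\rho^{i-i_0}+\sum_{l=i_0}^{i-1}b_l\rho^{i-l}\Big)\le C\omega_i(\rho^{i-i_0}+b_i).
\]
Thus \eqref{onestep} becomes
\begin{equation}\label{rec}
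v_{i+1}\le(1-2b_i)v_i+Cb_i(b_i+\rho^{i-i_0})\,\omega_i.
\end{equation}

We use \eqref{rec} twice. First, it implies $\omega_{i+1}\le[1+Cb_i(b_i+\rho^{i-i_0})]\,\omega_i$. Trajectory $j+1$ starts after index $n_j$, so
\[
\sum_ib_i(b_i+\rho^{i-i_0})\le1+\frac{1+\sum_j1/n_j}{1-\rho}\le1+\frac2{1-\rho}.
\]
As $\omega_1\le1+1/\mu$, all $\omega_i$ are bounded by a constant.

Second, multiply \eqref{rec} by $i(i+1)$ and insert this bound:
\[
i(i+1)v_{i+1}\le(i-1)i\,v_i+C(1+N\rho^{i-i_0}).
\]
Summing over $i\le N$ gives $N(N+1)v_{N+1}\le CN\big(1+J/(1-\rho)\big)$, which proves the lemma. \qed

\end{document}
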